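\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\tolaw}{\xrightarrow[n\to+\infty]{\mathcal{L}}}
\newcommand{\toas}{\xrightarrow[n\to+\infty]{a.s.}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic Newton estimation of the geometric median\\ under minimal assumptions, with exact rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric median is a robust substitute for the mean, and the stochastic Newton algorithm of Godichon-Baggioni and Lu estimates it from a data stream. Its efficiency was proved under uniformly bounded inverse moments of order six, and with a ridge term that slows down the Hessian estimate. We show that the ridge can be removed and that any order larger than one is enough. If one tuning sequence is changed, or if a test that discards finitely many Hessian updates is added, it suffices that the Hessian at the median be finite and invertible. In all these cases we obtain asymptotic efficiency and an exact law of the iterated logarithm. Under a second inverse moment at the median, we also prove a central limit theorem for the Hessian estimate and identify the second-order term of the median estimate.
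\end{abstract}

\section{Introduction}

A data stream can rarely be screened for outliers, so its center should be described by a quantity that tolerates them. The geometric median \cite{haldane,kemperman} is such a quantity. Its empirical version is asymptotically normal as soon as the Hessian of the objective function at the median is finite and invertible (see \cite{romon} and the references there), but computing it requires storing the sample.

Cardot, C\'enac and Zitt \cite{ccz} obtained the same limit law with an averaged stochastic gradient algorithm. To handle ill-conditioned problems, Godichon-Baggioni and Lu \cite{gl} then built a stochastic Newton algorithm that costs $\Oc(p^2)$ operations per observation in dimension $p$. Their analysis needs inverse moments of order six around every point of the space. Following \cite{boyer}, it also needs a ridge in the Hessian estimate. The later Newton algorithms of \cite{glp,gps} apply to the median with inverse moments of order larger than two. None of these results covers a single distribution in the plane, or a distribution with an atom.

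This paper closes the gap between the online and offline assumptions, and replaces the known almost sure bounds by exact rates. Two difficulties have to be overcome. First, without a ridge, nothing controls the steps far from the median, where the curvature vanishes. We deal with this through a Moreau envelope of the objective in the metric of the Hessian estimate. Moreau envelopes serve as Lyapunov functions in \cite{dd}, with a variable metric in \cite{amc}, and with a variable smoothing parameter in \cite{nm}. The idea of paying for second-order terms with the decrease of the trace of the inverse matrix is used for logistic regression in \cite{bfg}. Second, the Hessian may be infinite at points arbitrarily close to the median, so that consistency of the iterates does not by itself give consistency of the Hessian estimate. We show that the iterates spend little time near such points, by a discrete analogue of Tanaka's formula.

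Section \ref{sec:frame} states the assumptions and recalls what is known. Section \ref{sec:algo} defines the algorithms and gives the convergence results, which are applied to inference in Section \ref{sec:ci}. Section \ref{sec:proofs} contains the proofs.

\section{Framework}\label{sec:frame}
\subsection{General framework}

Let $X$ be a random vector of $\R^p$, $p\ge2$. Its geometric median $m$ minimizes
$$G(h)=\E\big[\norm{X-h}-\norm{X}\big].$$
Here $\norm{\cdot}$ is the Euclidean norm, or the spectral norm for matrices. Two assumptions are in force throughout.
\begin{itemize}
\item \textbf{Assumption 1.} $\E\big[\norm{X-m}^{-1}\big]<\infty$.
\item \textbf{Assumption 2.} No straight line carries the whole law of $X$.
\end{itemize}
By Assumption 2, $m$ is unique \cite{kemperman}. Put $u(0)=0$ and, for $x\neq0$,
$$u(x)=\frac{x}{\norm x},\qquad P(x)=I_p-u(x)u(x)^T,\qquad K(x)=\frac{P(x)}{\norm x},\qquad Y(x,z)=\frac{P(x)zz^TP(x)}{\norm x}.$$
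If $Z\sim\mathcal N(0,I_p)$, the rank-one matrix $Y(x,Z)$ has mean $K(x)$. With $R=\norm{X-m}$ and $\xi=u(X-m)$, let
$$H=\E[K(X-m)],\qquad \Sigma=\E[\xi\xi^T],\qquad \Gamma=H^{-1}\Sigma H^{-1}.$$
We have $\Tr H=(p-1)\E[R^{-1}]$. For $w\ne0$, $w^THw=0$ holds if and only if $X\in m+\R w$ a.s. The two assumptions thus say exactly that the Hessian $H$ is finite and invertible. They are minimal in the sense that the efficient covariance $\Gamma$ is not defined without them.

Assumption 1 is equivalent to $\int_0^1\Pb(R\le t)\,t^{-2}dt<\infty$. One of our three settings uses a locally uniform version of this condition.
\begin{itemize}
\item \textbf{Assumption 3.} For every $\rho>0$, the function $\omega_\rho(t)=\sup_{\norm{h-m}\le\rho}\Pb(\norm{X-h}\le t)$ satisfies $\int_0^1\omega_\rho(t)\,t^{-2}dt<\infty$.
\end{itemize}
By Markov's inequality, it holds if $h\mapsto\E[\norm{X-h}^{-q}]$ is locally bounded for some $q>1$. It also holds for every locally bounded density.

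\subsection{Known results for the stochastic Newton algorithm}

Theorem 1 of \cite{gl} supposes Assumption 2 and $\sup_h\E[\norm{X-h}^{-6}]<\infty$, and uses a ridge $c_\beta n^{-\beta}$ with $c_\beta>0$ and $0<\beta<1/2$. It states that the estimates $m_n$ and $\widetilde H_n$ defined below satisfy
$$\norm{m_n-m}^2=\Oc\Big(\frac{\ln n}{n}\Big)\ a.s.,\qquad \norm{\widetilde H_n-H}^2=\Oc(n^{-2\beta})\ a.s.,\qquad \sqrt n(m_n-m)\tolaw\mathcal N(0,\Gamma).$$
Integrating in $h$ over a ball shows that a uniformly bounded inverse moment of order $q$ forces $p>q$. That theorem therefore applies only when $p\ge7$.

\section{Stochastic Newton methods}\label{sec:algo}
\subsection{Definition of the algorithms}

Let $(X_n)$ be independent copies of $X$, and let $(Z_n)$ be an independent sequence of independent $\mathcal N(0,I_p)$ vectors. Fix any $m_0\in\R^p$ and any symmetric positive definite $S_0$. (Random initial values independent of the data are handled by conditioning.) Let $\alpha_n>0$ and $\beta_n\ge0$ be deterministic sequences tending to $0$. \emph{The choice $\beta_n=0$ is allowed.} For $n\ge1$, set
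$$r_n=\norm{X_n-m_{n-1}},\quad U_n=u(X_n-m_{n-1}),\quad \psi_n=\frac{\sqrt{r_n}}{\alpha_n}\big(U_n-u(X_n-m_{n-1}-\alpha_nZ_n)\big),$$
and
\begin{equation}\label{algo}
m_n=m_{n-1}+S_{n-1}^{-1}U_n,\qquad S_n=S_{n-1}+a_n\psi_n\psi_n^T+\beta_nZ_nZ_n^T,
\end{equation}
where $a_n\in\{0,1\}$. The Hessian estimates with and without the ridge are
$$\widetilde H_n=\frac{S_n}{n+1},\qquad \overline H_n=\frac1{n+1}\Big(S_0+\sum_{k=1}^na_k\psi_k\psi_k^T\Big).$$

The \emph{plain} recursion takes $a_n=1$. With $\alpha_n=1/(n\ln(n+1))$ and $\beta_n=c_\beta n^{-\beta}$, it is the algorithm of \cite{gl}.

The \emph{safeguarded} recursion limits the total weight of the observations that fall close to the current iterate. Let $\varepsilon_n=c_\varepsilon/\sqrt{\ln(n+1)}$, with $c_\varepsilon>0$ arbitrary, and $s_n=\sum_{k\le n}a_k\norm{\psi_k}^2\ind{r_k<\varepsilon_k}$. We take $a_n=0$ if
\begin{equation}\label{test}
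r_n<\varepsilon_n\qquad\text{and}\qquad \big(s_{n-1}+\norm{\psi_n}^2\big)\Tr(S_{n-1}^{-1})>\tfrac14,
\end{equation}
and $a_n=1$ otherwise. In both recursions, the Sherman--Morrison formula updates $S_n^{-1}$ in $\Oc(p^2)$ operations. The test costs $\Oc(p)$ more.

We consider three settings.
\begin{itemize}
\item[\textbf{(a)}] The plain recursion with $\alpha_n=\Oc(1/n)$, under Assumption 3.
\item[\textbf{(b)}] The plain recursion with $\alpha_n=\varepsilon_n$.
\item[\textbf{(c)}] The safeguarded recursion with $\alpha_n=\Oc(1/n)$.
\end{itemize}
Setting (a) contains that of \cite[Theorem 1]{gl}. Settings (b) and (c) put no further condition on the law, which may for instance have a dense set of atoms.

\subsection{Convergence results}

Write $R_k=\norm{X_k-m}$, $\xi_k=u(X_k-m)$, $T_n=\sum_{k\le n}\xi_k$, and
$$\zeta_n=m_n-m-\frac1nH^{-1}T_n .$$

\begin{theorem}\label{th1}
Under Assumptions 1 and 2, the following holds in each of the settings (a), (b) and (c). Almost surely, $a_n=1$ for all large $n$, $m_n\to m$ and $\widetilde H_n\to H$. Moreover,
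\begin{equation}\label{bahadur}
\zeta_n=o\Big(\sqrt{\frac{\ln\ln n}{n}}\Big)\ a.s.\qquad\text{and}\qquad \zeta_n=o_{\Pb}(n^{-1/2}).
\end{equation}
Consequently, the set of limit points of $\sqrt{n/(2\ln\ln n)}\,(m_n-m)$ is almost surely the ellipsoid $\{\Gamma^{1/2}z:\norm z\le1\}$,
$$\limsup_{n\to+\infty}\frac{n\norm{m_n-m}^2}{2\ln\ln n}=\lambda_{\max}(\Gamma)\ a.s.,\qquad\text{and}\qquad \sqrt n(m_n-m)\tolaw\mathcal N(0,\Gamma).$$
\end{theorem}

In particular, the safeguarded recursion follows the plain update from some random time on.

The matrix $Y(X-m,Z)$ has finite variance if and only if $\E[R^{-2}]<\infty$. This condition, which concerns the point $m$ only, gives the parametric rate for the Hessian. Under it, define the linear map
$$D[h]=\E\Big[R^{-2}\big(\langle\xi,h\rangle(I_p-3\xi\xi^T)+h\xi^T+\xi h^T\big)\Big],\qquad h\in\R^p,$$
which is the mean of the derivative at $0$ of $h\mapsto K(X-m-h)$.

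\begin{theorem}\label{th2}
Suppose that Assumption 2 holds and that $\E[R^{-2}]<\infty$. In settings (a) and (c),
$$\norm{\overline H_n-H}^2=\Oc\Big(\frac{\ln\ln n}{n}\Big)\ a.s.$$
Moreover, $\sqrt n(\overline H_n-H)$ converges in law to a centered Gaussian matrix with the same covariance as
$$Y(X-m,Z)+D[H^{-1}(\xi+\xi')],$$
where $X$, $Z$ and $\xi'$ are independent and $\xi'$ has the law of $\xi$.
\end{theorem}

When $\beta_n=0$, this describes the matrix $\widetilde H_n=\overline H_n$ that drives the algorithm. With the ridge of \cite{gl}, it gives $n^\beta(\widetilde H_n-H)\to c_\beta(1-\beta)^{-1}I_p$ a.s. The slow rate found there is thus exact, and entirely due to the ridge.

Without the ridge, the remainder $\zeta_n$ has a deterministic equivalent.

\begin{theorem}\label{th3}
Under the conditions of Theorem \ref{th2} and with $\beta_n=0$,
$$\frac{n}{\ln n}\,\zeta_n\toas b:=H^{-1}\,\E\Big[\Big(K(X-m)+\tfrac12D[H^{-1}\xi]\Big)H^{-1}\xi\Big].$$
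\end{theorem}

The order $\ln n/n$ is attained. Take $X=R\xi$ with $\xi$ uniform on the unit sphere. Given $\xi$, let $1/R$ be uniform on $[\frac12,\frac32]$ if the first coordinate of $\xi$ is positive, and on $[\frac34,\frac54]$ otherwise. This law has a bounded density, $m=0$, $H=\frac{p-1}pI_p$, and $b=\frac{p^2}{2(p-1)^2}\E[R^{-2}\xi]\neq0$.

\subsection{Comparison of the results}

The table lists the inverse moments that each result requires when applied to the median, and its almost sure bounds on squared errors. For \cite{glp,gps}, the last column refers to an averaged estimate of $H^{-1}$.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
Result & Order of inverse moments & Median & Hessian\\ \hline
\cite{gl} & $6$, uniformly & $\Oc(\ln n/n)$ & $\Oc(n^{-2\beta})$, $\beta<1/2$\\
\cite{glp} & $>2$, uniformly & $o((\ln n)^{1+\delta}/n)$ & $o((\ln n)^{1+\delta}/n)$\\
\cite{gps} & $2$ uniformly, $>2$ near $m$ & $\Oc(\ln n/n)$ & $\Oc((\ln n)^{1+\delta}/n)$\\ \hline
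Theorem \ref{th1}, (a) & $>1$, locally uniformly & $\ln\ln n/n$, exact & $o(1)$\\
Theorem \ref{th1}, (b), (c) & $1$, at $m$ only & $\ln\ln n/n$, exact & $o(1)$\\
Theorem \ref{th2}, (c) & $2$, at $m$ only & $\ln\ln n/n$, exact & $\Oc(\ln\ln n/n)$\\ \hline
\end{tabular}
\end{center}

We do not know whether Assumption 3 can be dropped in setting (a), and we do not treat the weighted averaged algorithm of \cite{gl}.

\section{Confidence intervals and tests}\label{sec:ci}

Intervals and tests of the type proposed in \cite{gl} become available under the assumptions of Theorem \ref{th1}. Let $\overline\Sigma_n=n^{-1}\sum_{k\le n}U_kU_k^T$ and $\Gamma_n=\widetilde H_n^{-1}\overline\Sigma_n\widetilde H_n^{-1}$.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{th1}, $\Gamma_n\to\Gamma$ a.s. If $x_0^T\Gamma x_0>0$, then
$$\sqrt{n}\,(x_0^T\Gamma_nx_0)^{-1/2}\,x_0^T(m_n-m)\tolaw\mathcal N(0,1).$$
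If $\Sigma$ is invertible, then $\mathcal Q_n=n(m_n-m)^T\Gamma_n^{-1}(m_n-m)$ converges in law to $\chi^2_p$, and $\limsup_n\mathcal Q_n/(2\ln\ln n)=1$ a.s.
\end{corollary}

Hence the ellipsoids $\{h:n(m_n-h)^T\Gamma_n^{-1}(m_n-h)\le c\ln\ln n\}$ almost surely contain $m$ for all large $n$ if $c>2$, and miss it infinitely often if $c<2$.

\section{Proofs}\label{sec:proofs}

By translation we take $m=0$. Let $\F_n=\sigma(X_k,Z_k:k\le n)$ and $Y_k=Y(X_k,Z_k)$. The letters $c,C$ denote positive deterministic constants, and $c',C'$ positive finite random ones. All may change from line to line. We use four classical facts.
\begin{itemize}
\item[(F1)] (Robbins--Siegmund \cite{rs}.) Let nonnegative adapted sequences satisfy $\E[W_{n+1}|\F_n]\le(1+A_n)W_n+B_n-q_n$, with $\sum(A_n+B_n)<\infty$ a.s. Then $W_n$ converges and $\sum q_n<\infty$ a.s.
\item[(F2)] (Strong law for martingales \cite{hh}.) If $(\mu_k)$ are martingale differences, $c_k\uparrow\infty$ and $\sum c_k^{-2}\E[\norm{\mu_k}^2|\F_{k-1}]<\infty$ a.s., then $\sum_{k\le n}\mu_k=o(c_n)$ a.s.
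\item[(F3)] (Freedman \cite{freedman}.) A martingale with uniformly bounded increments and predictable quadratic variation $V_n$ is $\Oc(1+\sqrt{V_n\ln\ln(V_n+3)})$ a.s.
\item[(F4)] (Summation by parts.) If $n^{-1}\sum_{k\le n}V_k\to V$ and $(c_k)$ is positive and eventually nonincreasing, then $\sum_{k\le n}c_kV_k=(V+o(1))\sum_{k\le n}c_k+\Oc(1)$.
\end{itemize}

For $x\ne0$ and every $h$,
\begin{equation}\label{taylor}
\norm{u(x-h)-u(x)}\le\frac{2\norm h}{\norm x},\qquad \norm{u(x-h)-u(x)+K(x)h}\le\frac{C\norm h^2}{\norm x^2}.
\end{equation}
The second bound is Taylor's formula if $\norm h\le\norm x/2$, and follows from the first one otherwise. If $r_n=0$ then $\psi_n=0$. If $r_n>0$, \eqref{taylor} gives
\begin{equation}\label{psi}
\norm{\psi_n}^2\le4\min\Big(\frac{\norm{Z_n}^2}{r_n},\frac{r_n}{\alpha_n^2}\Big),\qquad
\Big\|\psi_n-\frac{P(X_n-m_{n-1})Z_n}{\sqrt{r_n}}\Big\|\le\frac{C\alpha_n\norm{Z_n}^2}{r_n^{3/2}}.
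\end{equation}
Therefore, if $R_n>2\norm{m_{n-1}}$, the matrix $\widehat Y_n=Y(X_n-m_{n-1},Z_n)$ satisfies
\begin{equation}\label{Y}
\norm{\psi_n\psi_n^T-\widehat Y_n}\le \frac{C\alpha_n\norm{Z_n}^3}{R_n^{2}},\qquad \norm{\widehat Y_n-Y_n}\le \frac{C\norm{m_{n-1}}\norm{Z_n}^2}{R_n^{2}},
\end{equation}
where the second bound is the mean value inequality.

The function $G$ is convex and $1$-Lipschitz, $G\ge G(0)=0$, and $G(h)/\norm h\to1$ at infinity. The vector $\Phi(h)=-\E[u(X-h)]$ is a subgradient of $G$ at $h$. Since $\Pb(X=0)=0$, $G$ is differentiable at $0$, so that $\E[\xi]=0$. Assumption 1, \eqref{taylor} and dominated convergence give $\norm{\Phi(h)}\le C\norm h$ and, as $h\to0$,
\begin{equation}\label{local}
\Phi(h)=Hh+o(\norm h),\qquad G(h)=\tfrac12h^THh+o(\norm h^2).
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

\subsubsection{Stability and control of the smallest eigenvalue}

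Let $\sigma_n=\Tr(S_n^{-1})$, which is nonincreasing. Let $w_n$ be an $\F_n$-measurable unit eigenvector of $S_n^{-1}$ for its largest eigenvalue, which is at least $\sigma_n/p$. Let $d_n$ be the distance from $0$ to the line $m_n+\R w_n$.

\begin{lemma}\label{lem:gain}
There are a deterministic $n_0$ and events $E_{n+1}\in\F_{n+1}$ such that, for $n\ge n_0$, $\Pb(E_{n+1}|\F_n)\ge c$ and
$$\sigma_n-\sigma_{n+1}\ge c\,\sigma_n^2\,\frac{(1+d_n)^2}{(1+\norm{m_n})^3}\quad\text{on }E_{n+1}.$$
\end{lemma}

\begin{proof}
The support of $X$ contains three non-collinear points. For some $\delta>0$, every line is at distance at least $2\delta$ from one of them. Hence there is $L$ such that $\Pb(\norm X\le L,\ \dist(X,\mathcal D)\ge\delta)\ge c$ for every line $\mathcal D$.

Consider this event for $X_{n+1}$ and $\mathcal D=m_n+\R w_n$. On it, $\delta\le r_{n+1}\le L+\norm{m_n}$ and
$$t:=\dist(X_{n+1},\mathcal D)\ge\max(\delta,d_n-L)\ge c(1+d_n).$$
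The vector $\theta=P(X_{n+1}-m_n)w_n$ has norm $t/r_{n+1}$. Define $E_{n+1}$ by requiring in addition that $\norm{Z_{n+1}}\le2$ and $|\langle\theta,Z_{n+1}\rangle|\ge\norm\theta$. By rotational invariance, $\Pb(E_{n+1}|\F_n)\ge c$.

Since $\alpha_n$ and $\varepsilon_n$ tend to $0$, \eqref{test} and \eqref{psi} show that, on $E_{n+1}$ and for $n\ge n_0$,
$$a_{n+1}=1,\qquad \norm{\psi_{n+1}}^2\le\frac{16}\delta,\qquad |\langle w_n,\psi_{n+1}\rangle|\ge\frac{t-C\alpha_{n+1}}{r_{n+1}^{3/2}}\ge\frac{t}{2r_{n+1}^{3/2}}.$$
We conclude with the Sherman--Morrison formula:
$$\sigma_n-\sigma_{n+1}\ge\frac{\norm{S_n^{-1}\psi_{n+1}}^2}{1+\psi_{n+1}^TS_n^{-1}\psi_{n+1}}\ge\frac{(\sigma_n/p)^2\langle w_n,\psi_{n+1}\rangle^2}{1+16\sigma_0/\delta}.$$
\end{proof}

\paragraph{The Lyapunov function.} Let $\kappa=4p\sqrt{\sigma_0}$ and $\lambda_n=\kappa/\sqrt{\sigma_n}$. The convex conjugate $G^*$ is nonnegative, and infinite outside the unit ball. By Fenchel duality,
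\begin{align*}
G_n(h)&:=\min_y\Big\{G(y)+\frac{(h-y)^TS_n(h-y)}{2\lambda_n}\Big\}
=\max_{\norm v\le1}\Big\{\langle v,h\rangle-G^*(v)-\frac{\lambda_n}2v^TS_n^{-1}v\Big\}.
\end{align*}
For $h=m_n$, let $y_n$ be the minimizer. The maximizer is then $v_n=S_n(m_n-y_n)/\lambda_n\in\partial G(y_n)$. Put
$$W_n=G_n(m_n)+\kappa\sqrt{\sigma_n},\qquad q_n=v_n^TS_n^{-1}v_n.$$
The dual formula gives $G_n\ge G-\kappa\sqrt{\sigma_n}/2$ and $G_n(m_n)\le\langle v_n,m_n\rangle$. Hence
\begin{equation}\label{sandwich}
G(m_n)\le W_n\le\langle v_n,m_n\rangle+\kappa\sqrt{\sigma_n}.
\end{equation}
Since $\lambda_{n+1}\ge\lambda_n$ and $S_n^{-1}\ge S_{n+1}^{-1}$, it also gives
$$G_{n+1}\le G_n+\frac{\lambda_n}2(\sigma_n-\sigma_{n+1})\le G_n+\kappa(\sqrt{\sigma_n}-\sqrt{\sigma_{n+1}}).$$
Thus $W_{n+1}\le G_n(m_{n+1})+\kappa\sqrt{\sigma_n}$. Choosing $y=y_n$ in the minimum that defines $G_n(m_{n+1})$, we get
$$W_{n+1}\le W_n+\frac{\langle m_n-y_n,U_{n+1}\rangle}{\lambda_n}+\frac{\sigma_n}{2\lambda_n}.$$
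Now $\E[U_{n+1}|\F_n]=-\Phi(m_n)$, and $\langle m_n-y_n,\Phi(m_n)\rangle\ge\langle m_n-y_n,v_n\rangle=\lambda_nq_n$ because $\partial G$ is monotone. Therefore
\begin{equation}\label{drift}
\E[W_{n+1}|\F_n]\le W_n-q_n+\frac{\sigma_n^{3/2}}{2\kappa}.
\end{equation}

\begin{lemma}\label{lem:stable}
Almost surely, $W_n$ converges, $\sum q_n<\infty$, $(m_n)$ is bounded and $\sigma_n=\Oc(1/n)$.
\end{lemma}

\begin{proof}
Choose $\rho_0$ such that $G(h)-\kappa\sqrt{\sigma_0}\ge\frac34\norm h$ for $\norm h\ge\rho_0$. Let $\eta_n=\E[\sqrt{\sigma_n}-\sqrt{\sigma_{n+1}}\,|\F_n]\ge0$, so that $\E\sum\eta_n\le\sqrt{\sigma_0}$. We bound the last term of \eqref{drift} for $n\geq n_0$.

Suppose first that $\norm{m_n}\ge\rho_0$ and $d_n\le\norm{m_n}/4$. By \eqref{sandwich},
$$\tfrac34\norm{m_n}\le\langle v_n,m_n\rangle\le|\langle v_n,w_n\rangle|\,\norm{m_n}+d_n.$$
So $|\langle v_n,w_n\rangle|\ge1/2$, and $q_n\ge\sigma_n/(4p)\ge\sigma_n^{3/2}/\kappa$.

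Otherwise $1+d_n\ge c(1+\norm{m_n})$. Since $\sqrt{\sigma_n}-\sqrt{\sigma_{n+1}}\ge(\sigma_n-\sigma_{n+1})/(2\sqrt{\sigma_n})$, Lemma \ref{lem:gain} gives $\sigma_n^{3/2}\le C\eta_n(1+\norm{m_n})\le C\eta_n(1+W_n)$.

In both cases,
$$\E[W_{n+1}|\F_n]\le W_n+C\eta_n(1+W_n)-q_n/2.$$
The first three claims follow from (F1) and \eqref{sandwich}. Finally, on $E_{n+1}$ we have $\sigma_{n+1}^{-1}-\sigma_n^{-1}\ge c(1+\sup_k\norm{m_k})^{-3}$, and by (F2) these events occur with lower frequency at least $c$. Hence $\sigma_n^{-1}\ge c'n$.
\end{proof}

\subsubsection{Control of the largest eigenvalue and consistency}

\begin{lemma}\label{lem:log}
Almost surely, $\norm{S_n}=\Oc(n\sqrt{\ln n})$ and $\norm{m_n}=\Oc(1/\ln n)$.
\end{lemma}

\begin{proof}
The ridge contributes $o(n)$ to $S_n$. In setting (b), the first claim holds because \eqref{psi} gives $\norm{\psi_k}^2\le4\norm{Z_k}/\alpha_k$. In setting (c), the terms with $r_k\ge\varepsilon_k$ have norm at most $4\norm{Z_k}^2/\varepsilon_k$. The other terms are controlled by
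\begin{equation}\label{budget}
s_n\le\frac1{4\sigma_n}\le\frac{\lambda_{\min}(S_n)}4,
\end{equation}
which follows from \eqref{test} by induction.

In setting (a), fix $\rho>0$ and $t\in(0,\infty]$, and let $V_k=\norm{Z_k}^2r_k^{-1}\ind{0<r_k\le t,\ \norm{m_{k-1}}\le\rho}$. Then $\Pb(V_k>s|\F_{k-1})\le\varphi(s):=\E[\omega_\rho(t\wedge(\norm Z^2/s))]$. The function $\varphi$ is nonincreasing, and
$$I_\rho(t):=\int_0^\infty\varphi(s)\,ds=p\int_0^\infty\omega_\rho(t\wedge y)\,y^{-2}dy$$
is finite and tends to $0$ with $t$. Since $\sum\varphi(k)<\infty$, we have $V_k\le k$ eventually. Moreover $\E[V_k\wedge k|\F_{k-1}]\le I_\rho(t)$ and $\sum k^{-2}\int_0^k2s\varphi(s)ds<\infty$. So (F2) yields
\begin{equation}\label{dom}
\limsup_n\frac1n\sum_{k\le n}V_k\le I_\rho(t)\quad a.s.
\end{equation}
Take $t=\infty$ and all integers $\rho$. As $(m_n)$ is bounded, $\norm{S_n}=\Oc(n)$.

In all settings we now have $q_n\ge c'\norm{v_n}^2/(n\sqrt{\ln n})$. Since $\sum q_n<\infty$, it follows that $\liminf\norm{v_n}=0$. By \eqref{sandwich} the limit of $W_n$ is $0$, so $m_n\to0$. By \eqref{local}, $\norm{m_n}^2\le CW_n$ for large $n$. Inserting this in \eqref{sandwich} gives $W_n\le C\norm{v_n}^2+2\kappa\sqrt{\sigma_n}$. For large $n$, \eqref{drift} then becomes
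$$\E[W_{n+1}|\F_n]\le\Big(1-\frac{c'}{n\sqrt{\ln n}}\Big)W_n+C'n^{-3/2}.$$
Let $W'_n=(\ln n)^2W_n$. Since $(\ln(n+1)/\ln n)^2=1+\Oc(1/(n\ln n))$, the adapted sequence $(\E[W'_{n+1}|\F_n]-W'_n)_+$ is a.s.\ summable. By (F1), $W_n'$ converges, which proves the second claim.
\end{proof}

\subsubsection{Convergence of the Hessian estimate}

Call an index $k$ \emph{singular} if $r_k<R_k/2$, and \emph{regular} otherwise. For a singular index, the triangle inequality gives
\begin{equation}\label{sing}
R_k<2\norm{m_{k-1}}\qquad\text{and}\qquad r_k<\norm{m_{k-1}}.
\end{equation}
Let $\chi_k$ be either $\ind{k\text{ regular}}$ or $\ind{r_k\ge\varepsilon_k}$, and fix $t>0$. By Lemma \ref{lem:log}, $\norm{m_{k-1}}=o(\varepsilon_k)$. So for large $k$, $\chi_k=0$ if $k$ is singular, and $\chi_k=1$ if $R_k\ge t$. Then \eqref{psi} and \eqref{Y} give, for large $k$,
$$\norm{\chi_k\psi_k\psi_k^T-Y_k}\le Ct^{-2}(\alpha_k+\norm{m_{k-1}})(1+\norm{Z_k}^3)+9\norm{Z_k}^2R_k^{-1}\ind{R_k<t}.$$
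We apply the strong law of large numbers and let $t\to0$. For both choices of $\chi_k$,
\begin{equation}\label{regular}
\sum_{k\le n}\norm{\chi_k\psi_k\psi_k^T-Y_k}=o(n)\quad a.s.
\end{equation}
Since $n^{-1}\sum_{k\le n}Y_k\to H$, the main task left is to prove that
\begin{equation}\label{goal}
\sum_{k\le n}\norm{\psi_k}^2\ind{k\text{ singular}}=o(n)\quad a.s.
\end{equation}
In setting (a), this follows from \eqref{sing} and \eqref{dom} by letting $t\to0$. In setting (b), large singular indices satisfy $R_k<t$ and $r_kR_k\le2\alpha_k^2$. So $\norm{\psi_k}^2\le8R_k^{-1}\ind{R_k<t}$ by \eqref{psi}, and \eqref{goal} follows from the strong law. Thus $S_n/n\to H$ in these two settings.

\paragraph{Localization.} In setting (c), \eqref{regular} and \eqref{budget} give $S_n=nH+o(n)+B_n$ with $0\le B_n\le S_n/4$. Since $4/3<7/5$, in all three settings we have a.s., for large $n$,
\begin{equation}\label{box}
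\tfrac12H\le S_n/n\le\tfrac75H.
\end{equation}
Choose $\delta_0>0$ so that the following holds for $\norm h\le\delta_0$.
\begin{itemize}
\item[(i)] $h^THA^{-1}\Phi(h)\ge\frac23h^THh$ for every symmetric $A$ with $\frac12H\le A\le\frac75H$. This is possible by \eqref{local}, since $\frac57>\frac23$.
\item[(ii)] The second largest eigenvalue of $\Sigma(h)=\E[u(X-h)u(X-h)^T]$ is at least $c$. This is possible because $\Sigma(\cdot)$ is continuous at $0$, and $\Sigma$ has rank at least $2$ by Assumption 2.
\end{itemize}
Let $N\ge4$ be a power of $2$. Let $\tau$ be the first $n\ge N$ at which $\norm{m_n}>\delta_0$ or \eqref{box} fails. As $N\to\infty$, the events $\{\tau=\infty\}$ increase to an event of probability one. From now on, constants may depend on $N$.

Let $\Delta_{n+1}=m_{n+1}-m_n$ and $Q_n=m_n^THm_n$. For $n\ge N$, on $\{\tau>n\}$,
\begin{equation}\label{steps}
\norm{\Delta_{n+1}}\le C/n,\qquad \norm{\E[\Delta_{n+1}|\F_n]}\le C\norm{m_n}/n.
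\end{equation}
On this event, (i) gives $\E[Q_{n+1}-Q_n|\F_n]\le-\frac4{3n}Q_n+Cn^{-2}$, and $(Q_{n+1}-Q_n)^2\le CQ_nn^{-2}+Cn^{-4}$. Hence
$$\E[Q_{n+1}^2|\F_n]\le\Big(1-\frac8{3n}\Big)Q_n^2+\frac{CQ_n}{n^2}+\frac C{n^4}\le\Big(1-\frac5{2n}\Big)Q_n^2+\frac C{n^3}.$$
As $5/2>2$, an induction yields
\begin{equation}\label{moment}
\E\big[\norm{m_n}^4\ind{\tau>n}\big]\le Cn^{-2},\qquad n\ge N.
\end{equation}

\paragraph{An occupation bound.} The next lemma measures the time spent near a point $x$. Its right-hand side is exactly the function that Assumption 1 makes integrable.

\begin{lemma}\label{lem:occ}
There is a constant $C$ such that, for every $x\ne0$,
$$\E\Big[\sum_{N\le k<\tau}\frac{\ind{\norm{m_k}\ge\norm x/2}}{1+k\norm{m_k-x}}\Big]\le\frac C{\norm x}.$$
\end{lemma}

\begin{proof}
Fix a power of two $n\ge N$, and let $J=\{k:n\le k<2n,\ k<\tau\}$. By \eqref{steps} and \eqref{moment}, the variable $A=\sum_{k\in J}\norm{\E[\Delta_{k+1}|\F_k]}$ has $L^4$ norm at most $Cn^{-1/2}$. By Burkholder's inequality, so does the maximum of the martingale with increments $\ind{k\in J}(\Delta_{k+1}-\E[\Delta_{k+1}|\F_k])$. Hence $\E[\max_{k\in J}\norm{m_k}^4]\le Cn^{-2}$. Let $\nu$ be the first $k\in J$ with $\norm{m_k}\ge\norm x/2$, with $\nu=\infty$ if there is none. Then
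$$\pi:=\Pb(\nu<\infty)\le C\min\big(1,n^{-2}\norm x^{-4}\big).$$
The set $J'=\{k\in J:k\ge\nu\}$ is an interval, and $\{k\in J'\}\in\F_k$.

Let $\theta_k=u(m_k-x)$, or a fixed unit vector if $m_k=x$, and put
$$\ell_k=\norm{m_{k+1}-x}-\norm{m_k-x}-\langle\theta_k,\Delta_{k+1}\rangle.$$
With $y=m_{k+1}-x$, we have $\ell_k=\norm y-\langle\theta_k,y\rangle\ge0$, and so
$$2\norm y\,\ell_k\ge\norm y^2-\langle\theta_k,y\rangle^2=\norm{\Delta_{k+1}}^2-\langle\theta_k,\Delta_{k+1}\rangle^2.$$
Given $\F_k$, the right-hand side has mean $\Tr V-\theta_k^TV\theta_k$, where $V=S_k^{-1}\Sigma(m_k)S_k^{-1}$. This is at least the second largest eigenvalue of $V$. On $\{\tau>k\}$, that eigenvalue is at least $c/k^2$, by (ii), \eqref{box} and the Courant--Fischer formula. Since $\norm y\le\norm{m_k-x}+C/k$, we obtain
\begin{equation}\label{tanaka}
\E[\ell_k|\F_k]\ge\frac{c}{k(1+k\norm{m_k-x})}\quad\text{on }\{\tau>k\}.
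\end{equation}

On the other hand, the sum of the $\ell_k$ telescopes, so that
$$\sum_{k\in J'}\ell_k\le\Big\|\sum_{k\in J'}\Delta_{k+1}\Big\|+\Big|\sum_{k\in J'}\langle\theta_k,\Delta_{k+1}\rangle\Big|.$$
In each sum on the right, the predictable part is bounded by $A\ind{\nu<\infty}$, whose mean is at most $C\sqrt{\pi/n}$. The martingale part has second moment at most $Cn^{-2}\sum_k\Pb(k\in J')\le C\pi/n$. So $\E\sum_{k\in J'}\ell_k\le C\sqrt{\pi/n}$, and \eqref{tanaka} gives
$$\E\Big[\sum_{k\in J'}\frac1{1+k\norm{m_k-x}}\Big]\le C\sqrt{n\pi}\le\frac C{\norm x}\min\Big(\sqrt n\norm x,\frac1{\sqrt n\norm x}\Big).$$
The sum of the last minimum over all powers of two is bounded uniformly in $x$.
\end{proof}

\paragraph{Conclusion in setting (c).} The pair $(X_{k+1},Z_{k+1})$ is independent of $\F_k$. Integrating Lemma \ref{lem:occ} against the law of $X$ and using \eqref{sing}, we get
$$\E\Big[\sum_{N\le k<\tau}\frac{(1+\norm{Z_{k+1}}^2)\ind{k+1\text{ singular}}}{1+kr_{k+1}}\Big]\le C\,\E[R^{-1}]<\infty.$$
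As $N$ is arbitrary, $\sum_{k\text{ singular}}(1+\norm{Z_k}^2)/(1+kr_k)<\infty$ a.s. In particular, $kr_k\ge1$ for all large singular $k$. By \eqref{psi}, it follows that $\sum_{k\text{ singular}}\norm{\psi_k}^2/k<\infty$, and Kronecker's lemma gives \eqref{goal}.

Comparing the two versions of \eqref{regular} shows that the regular indices with $r_k<\varepsilon_k$ also contribute $o(n)$. Hence $\sum_{k\le n}\norm{\psi_k}^2\ind{r_k<\varepsilon_k}=o(n)$. Since $\sigma_n=\Oc(1/n)$, condition \eqref{test} holds only finitely often. We have thus shown, in all three settings, that a.s.\ $a_n=1$ eventually and
\begin{equation}\label{hess}
\sum_{k\le n}\norm{\psi_k\psi_k^T-Y_k}=o(n),\qquad \widetilde H_n\to H.
\end{equation}

\subsubsection{Rate of convergence and asymptotic efficiency}

As in the smooth case \cite{lp}, no rate is needed for $\widetilde H_n$. Let $\Lambda_n=\sqrt{n\ln\ln(n+2)}$, so that $\sum_{k\le n}\Lambda_k/k\le2\Lambda_n$. Call a sequence \emph{negligible} if it is both $o(\Lambda_n)$ a.s.\ and $o_\Pb(\sqrt n)$. Summing the identity $(k+1)m_{k+1}-km_k=m_k+\widetilde H_k^{-1}U_{k+1}$ gives
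\begin{equation}\label{decomp}
nm_n=H^{-1}T_n+\sum_{k=0}^{n-1}e_k+\sum_{k=1}^n\mu_k,
\end{equation}
where $e_k=m_k-\widetilde H_k^{-1}\Phi(m_k)$ and $\mu_{k+1}=\widetilde H_k^{-1}(U_{k+1}+\Phi(m_k))-H^{-1}\xi_{k+1}$.

The martingale differences $\mu_{k+1}\ind{\norm{\widetilde H_k^{-1}}\le2\norm{H^{-1}}}$ are uniformly bounded and eventually equal to $\mu_{k+1}$. Their conditional variances tend to $0$ a.s., because $m_k\to0$ and $\widetilde H_k\to H$. So their sum has second moment $o(n)$, and is $o(\Lambda_n)$ by (F3). Thus $\sum_{k\le n}\mu_k$ is negligible.

By \eqref{local} and \eqref{hess}, $\norm{e_k}=o(\norm{m_k})$. The law of the iterated logarithm for $T_n$ then gives
$$n\norm{m_n}\le C'\Lambda_n+\frac14\sum_{1\le k<n}\norm{m_k},\qquad n\geq 1,$$
and by induction $n\norm{m_n}\le2C'\Lambda_n$. Together with \eqref{moment}, this yields
\begin{equation}\label{sums}
\sum_{k\le n}\norm{m_k}=\Oc(\Lambda_n)\ a.s.,\qquad \sum_{k\le n}\norm{m_k}=\Oc_\Pb(\sqrt n).
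\end{equation}
Any sum of terms that are a.s.\ $o(\norm{m_k})$ is therefore negligible, and \eqref{decomp} proves \eqref{bahadur}. The remaining claims follow from the central limit theorem and the compact law of the iterated logarithm for the i.i.d.\ bounded vectors $H^{-1}\xi_k$, which are centered with covariance $\Gamma$. \qed

\subsection{Proof of Theorem \ref{th2}}

From now on, let $\chi_k=\ind{R_k>2\norm{m_{k-1}}}$. By independence and \eqref{moment},
$$\sum_{k\ge N}\Pb(\chi_{k+1}=0,\ \tau>k)\le\E\sum_{k\ge1}\min\big(1,Ck^{-2}R^{-4}\big)\le C\,\E[R^{-2}]<\infty.$$
So a.s.\ $\chi_k=a_k=1$ eventually. Let $\Theta_k=\chi_k(\widehat Y_k-Y_k)$. By \eqref{Y}, (F4) and $\alpha_k=\Oc(1/k)$,
\begin{equation}\label{Hdec}
(n+1)(\overline H_n-H)=\sum_{k\le n}(Y_k-H)+\sum_{k\le n}\Theta_k+\Oc(\ln n)\quad a.s.
\end{equation}
Taylor's formula gives, uniformly in $t\in[0,1]$,
\begin{multline}\label{third}
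\Big\|\E\big[(K(X-th)-K(X))\ind{R>2\norm h}\big]-tD[h]\Big\|\\
\le C\norm h\,\E\big[R^{-2}\min(1,\norm h/R)\big]=o(\norm h).
\end{multline}
Hence $\E[\Theta_k|\F_{k-1}]=D[m_{k-1}]+o(\norm{m_{k-1}})$.

\paragraph{The martingale term.} We claim that $\sum_{k\le n}(\Theta_k-\E[\Theta_k|\F_{k-1}])$ is negligible. Fix $t>0$, write $\Theta_k=\Theta_k\ind{R_k\ge t}+\Theta_k\ind{R_k<t}$, and center each part.

By \eqref{Y}, the first part has conditional variance at most $Ct^{-4}\norm{m_{k-1}}^2$. Since $\sum\norm{m_{k-1}}^2/k<\infty$, its centered sum is $o(\sqrt n)$ a.s.\ by (F2).

The centered sum of the second part is bounded by $C\sum_{k\le n}\norm{m_{k-1}}(V_k+\E V_1)$, where now $V_k=\norm{Z_k}^2R_k^{-2}\ind{R_k<t}$. By (F4), the upper limit of this bound divided by $\Lambda_n$ is at most $C'\E V_1$. By \eqref{moment}, its terms with $k>N$ have total expectation at most $C\sqrt n\,\E V_1$ on $\{\tau=\infty\}$. These constants do not depend on $t$, and $\E V_1\to0$ as $t\to0$. This proves the claim.

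\paragraph{The linear term.} The sum $\sum_{k\le n}\zeta_k$ is negligible. Indeed, it is $o(\Lambda_n)$ a.s.\ by \eqref{bahadur}. Moreover, $\sqrt k\,\zeta_k\ind{\tau=\infty}$ tends to $0$ in probability and is bounded in $L^2$, so it tends to $0$ in $L^1$. In addition, $\sum_{k\le n}T_k/k=\sum_{j\le n}\ln(n/j)\,\xi_j+\Oc(\ln n)$. With \eqref{sums}, equation \eqref{Hdec} becomes
$$(n+1)(\overline H_n-H)=\sum_{j\le n}\Big(Y_j-H+\ln(n/j)\,D[H^{-1}\xi_j]\Big)+\text{a negligible term}.$$
The $Y_j$ are i.i.d.\ and square integrable, and $\sum_{k\le n}T_k/k=\Oc(\Lambda_n)$. So the right-hand side is $\Oc(\Lambda_n)$ a.s., by the Hartman--Wintner law of the iterated logarithm.

The summands are independent and centered. They satisfy Lindeberg's condition because $\xi_j$ is bounded and $\ln n=o(\sqrt n)$. Finally, $n^{-1}\sum_j\ln(n/j)\to1$ and $n^{-1}\sum_j\ln^2(n/j)\to2$. The limiting covariance is therefore the sum of those of $Y_1+D[H^{-1}\xi_1]$ and of $D[H^{-1}\xi_1]$, as stated. \qed

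\subsection{Proof of Theorem \ref{th3}}

By \eqref{algo}, $S_km_k-S_{k-1}m_{k-1}=U_k+(S_k-S_{k-1})(m_{k-1}+S_{k-1}^{-1}U_k)$. Recall that $\chi_k=a_k=1$ eventually. By \eqref{Y} and (F4), $\sum\chi_k\norm{\psi_k\psi_k^T-\widehat Y_k}\norm{m_{k-1}}<\infty$. Hence, almost surely,
\begin{equation}\label{second}
S_nm_n-T_n=\sum_{k\le n}\Omega_k+\sum_{k\le n}\psi_k\psi_k^TS_{k-1}^{-1}U_k+\Oc(1),
\end{equation}
where $\Omega_k=\chi_k(U_k-\xi_k+\widehat Y_km_{k-1})$.

\paragraph{The second sum.} We have $kS_{k-1}^{-1}\to H^{-1}$ and $\norm{Y_k}\norm{U_k-\xi_k}\le2\norm{m_{k-1}}\norm{Z_k}^2R_k^{-2}$. With \eqref{hess}, this shows that the Ces\`aro means of $k\,\psi_k\psi_k^TS_{k-1}^{-1}U_k$ have the same limit as those of $Y_kH^{-1}\xi_k$. By (F4), the second sum equals $(\E[K(X)H^{-1}\xi]+o(1))\ln n$.

\paragraph{The first sum.} When $\chi_k=1$, we have $U_k-\xi_k=-\int_0^1K(X_k-tm_{k-1})m_{k-1}\,dt$. So \eqref{third} gives
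$$\E[\Omega_k|\F_{k-1}]=\tfrac12D[m_{k-1}]m_{k-1}+o(\norm{m_{k-1}}^2).$$
Also $\E[\norm{\Omega_k}^2|\F_{k-1}]\le C\norm{m_{k-1}}^2\E[R^{-2}]=\Oc(\ln\ln k/k)$. By (F2), the martingale part of the first sum is $o(\ln n)$.

\paragraph{Conclusion.} Theorems \ref{th1} and \ref{th2} give $(S_n-nH)m_n=\Oc(\ln\ln n)$. So \eqref{second} becomes
\begin{equation}\label{final}
nH\zeta_n=\frac12\sum_{k<n}\Big(D[m_k]m_k+o(\norm{m_k}^2)\Big)+\E[K(X)H^{-1}\xi]\ln n+o(\ln n).
\end{equation}
In particular $\zeta_n=\Oc((\ln n)^2/n)$. The differences $m_km_k^T-H^{-1}T_kT_k^TH^{-1}/(k(k+1))$ are therefore summable. We now use the classical quadratic strong law, whose proof is short here. Summation by parts gives
$$\sum_{k\le n}\frac{T_kT_k^T}{k(k+1)}=\sum_{k\le n}\frac{T_kT_k^T-T_{k-1}T_{k-1}^T}{k}-\frac{T_nT_n^T}{n+1}.$$
The last term is $\Oc(\ln\ln n)$. The $k$-th summand on the right has conditional mean $\Sigma/k$ and second moment $\Oc(1/k)$. By (F2), the whole expression equals $(\Sigma+o(1))\ln n$. Thus $\sum_{k<n}m_km_k^T=(\Gamma+o(1))\ln n$ a.s. Since $D[h]h$ is a linear function of $hh^T$, and $\Gamma$ is the second moment matrix of $H^{-1}\xi$, \eqref{final} gives the result. \qed

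\subsection{Proof of Corollary \ref{cor}}

For every $t>0$, \eqref{taylor} gives $\norm{U_k-\xi_k}\le2\norm{m_{k-1}}/t+2\ind{R_k<t}$. Hence $\sum_{k\le n}\norm{U_k-\xi_k}=o(n)$, and $\overline\Sigma_n\to\Sigma$ a.s. With \eqref{hess}, $\Gamma_n\to\Gamma$ a.s. The other claims follow from Theorem \ref{th1} and Slutsky's lemma. \qed

\end{document}
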